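# A telescoping proof of the convergence theorems for the generalized Gauss-Seidel method for absolute value equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof that the generalized Gauss-Seidel (GGS) iteration of Edalatpour, Hezari and Salkuyeh converges, from every starting vector, to the unique solution of the absolute value equation $Ax-|x|=b$ when $A-I$ is an $H_+$-matrix. The proof consists of the triangle inequality and a telescoping sum. It uses only the definition of an H-matrix, and it needs no spectral radius, weighted norm or contraction principle. The same sum gives their infinity-norm criterion, for matrices with diagonal entries greater than one. It also gives their criterion for the preconditioned method, under their Z-matrix, diagonal dominance and parameter assumptions. In each case the existence of a solution is proved rather than assumed.

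**Keywords:** Absolute value equation, Gauss-Seidel iteration, H-matrix, Telescoping sum, Convergence.

**AMS Subject Classification:** 65F10, 65H10.

## 1 Introduction

This paper concerns the absolute value equation (AVE)

$$Ax-|x|=b, \tag{1}$$

with $A=(a_{ij})\in\mathbb R^{n\times n}$ and $b\in\mathbb R^n$. The equation is equivalent to the linear complementarity problem [6]; see [4] for a survey. Write $A=D-E-F$, where $D$ is diagonal, $E$ is strictly lower triangular and $F$ is strictly upper triangular, and put $L=D-E$. For matrices with all $a_{ii}>1$, Edalatpour, Hezari and Salkuyeh [3] introduced the generalized Gauss-Seidel (GGS) iteration

$$Lx^{(k+1)}-|x^{(k+1)}|=Fx^{(k)}+b,\qquad k=0,1,2,\dots. \tag{2}$$

Their principal result [3, Theorem 4] says that if (1) is solvable and $A-I$ is an $H_+$-matrix, then (2) converges to the unique solution from every starting vector. They also gave an infinity-norm criterion [3, Theorem 3] and a criterion for a preconditioned variant [3, Theorem 5].

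The proof of the $H_+$-matrix theorem in [3] draws on four results of matrix theory:

- a Z-matrix that dominates an M-matrix is an M-matrix;
- an H-matrix $M$ satisfies $|M^{-1}|\le\langle M\rangle^{-1}$;
- a matrix $G\ge0$ has $(I-G)^{-1}\ge0$ exactly when $\rho(G)<1$;
- a regular splitting of an M-matrix is convergent.

Luo, Liu, Chen, Chen and Ma [5] extended the two GGS theorems to $Ax-B|x|=b$ and removed the solvability assumption. Their proof of the H-matrix theorem uses the same ingredients, followed by a Cauchy estimate. Unique solvability of (1) when $A-I$ is an $H_+$-matrix is due to Wu and Guo [10].

A more elementary route is offered by the classical theory of nonlinear diagonal dominance and maximum-norm contractions; see Moré [7] and Bertsekas and Tsitsiklis [1, Section 3.1]. There one constructs positive weights and extracts a contraction factor for the coordinate updates in the weighted maximum norm. One then carries this factor through a sweep, coordinate by coordinate, and applies the contraction principle.

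Our proof needs neither the four matrix results nor these steps, because it does not show that a single sweep reduces the error. If $A-I$ is an $H_+$-matrix, the triangle inequality shows that the distance $\delta_k=|x^{(k)}-y^{(k)}|$ between two GGS sequences satisfies

$$\langle A-I\rangle\,\delta_{k+1}\le |F|\,(\delta_k-\delta_{k+1}).$$

The right-hand side telescopes, and $\langle A-I\rangle^{-1}\ge0$ by definition. Hence $\sum_k\delta_k$ is finite, and existence, uniqueness and convergence all follow.

The summation device is old. It underlies Caristi's fixed point condition [2], for which vector-valued versions exist [9], and the proof of the regular splitting theorem by bounded partial sums [8, Section 2.4]. Lemma 1 below is also a relative of the fixed point theorem for P-contractions [8, Section 13.1]. Our contribution is to apply the device directly to (2), before any matrix has been inverted.

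Section 2 contains the notation and the summation lemma. Section 3 proves the two GGS theorems, and Section 4 treats the preconditioned method. Two examples appear in Section 5, and Section 6 concludes.

## 2 Preliminaries

Absolute values and inequalities of vectors and matrices are understood entrywise, and $\mathbf 1=(1,\dots,1)^T$. We use the triangle inequality in the forms $|Mx|\le|M||x|$ and $\big||x|-|y|\big|\le|x-y|$.

A *Z-matrix* is a square matrix with no positive entry off the diagonal. An *M-matrix* is a nonsingular Z-matrix whose inverse is nonnegative. The *comparison matrix* $\langle M\rangle$ has diagonal entries $|m_{ii}|$ and off-diagonal entries $-|m_{ij}|$. We call $M$ an *H-matrix* if $\langle M\rangle$ is an M-matrix, and an *$H_+$-matrix* if, in addition, all $m_{ii}>0$. These are the definitions used in [3].

**Lemma 1.** *Let $C,N\in\mathbb R^{n\times n}$ satisfy $C^{-1}\ge0$ and $N\ge0$. Let $T:\mathbb R^n\to\mathbb R^n$ satisfy*

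$$C\,|Tx-Ty|\le N\big(|x-y|-|Tx-Ty|\big)\qquad\text{for all }x,y. \tag{3}$$

*Then $T$ has exactly one fixed point $x^*$, and $T^kx\to x^*$ for every $x$.*

*Proof.* Add (3) over the pairs $(T^kx,T^ky)$, $0\le k<m$. The right-hand side telescopes and is at most $N|x-y|$. Multiplying by $C^{-1}\ge 0$ and letting $m\to\infty$ gives

$$\sum_{k=1}^{\infty}|T^kx-T^ky|\le C^{-1}N\,|x-y|. \tag{4}$$

The first term of (4) shows that $T$ is continuous. Taking $y=Tx$ shows that the increments of $T^kx$ are absolutely summable, so this sequence converges to a fixed point $x^*$. Taking $y=x^*$ shows that every orbit converges to $x^*$, which excludes a second fixed point. □

## 3 Convergence of the generalized Gauss-Seidel method

Suppose that all $a_{ii}>1$. Each function $t\mapsto a_{ii}t-|t|$ has positive slopes $a_{ii}\pm1$, so it is a bijection of $\mathbb R$. Hence, for given $x$, the rows of $Lz-|z|=Fx+b$ determine $z_1,\dots,z_n$ in turn. Write $z=Tx$. Then (2) reads $x^{(k+1)}=Tx^{(k)}$, and the fixed points of $T$ are the solutions of (1).

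The following is [3, Theorem 4], without the solvability assumption.

**Theorem 1.** *Let $A-I$ be an $H_+$-matrix. Then, for every $b$, the AVE (1) has exactly one solution, and the iteration (2) converges to it from every $x^{(0)}$.*

*Proof.* By hypothesis, all $a_{ii}>1$ and the matrix $C=\langle A-I\rangle=D-I-|E|-|F|$ has a nonnegative inverse. Put $u=x-y$ and $v=Tx-Ty$. Subtracting the equations that define $Tx$ and $Ty$ gives

$$Dv=\big(|Tx|-|Ty|\big)+Ev+Fu. \tag{5}$$

Hence $D|v|\le|v|+|E||v|+|F||u|$, that is,

$$C|v|\le|F|\big(|u|-|v|\big).$$

This is (3) with $N=|F|$, and Lemma 1 applies. □

This completes the proof of the main theorem. The rest of the paper records what else the same sum yields.

The next statement is [3, Theorem 3], without the assumptions that (1) is solvable and that $L-I$ is strictly row diagonally dominant. Its basic estimate is an entrywise form of the one in [3]. The saving here is that the preliminary bound on $L^{-1}$ and the separate uniqueness argument disappear.

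**Theorem 2.** *Let all $a_{ii}>1$, and let $\|L^{-1}\|_\infty+\|L^{-1}F\|_\infty<1$. Then the conclusion of Theorem 1 holds.*

*Proof.* By (5), $v=L^{-1}(|Tx|-|Ty|)+L^{-1}Fu$. With $N=|L^{-1}F|$ and $H=|L^{-1}|+N$, the triangle inequality gives $(I-H)|v|\le N(|u|-|v|)$. Since $H\ge0$ and $\|H\|_\infty<1$, we have $(I-H)^{-1}=\sum_{j\ge0}H^j\ge0$. Apply Lemma 1 with $C=I-H$. □

Although no contraction factor was used, linear convergence can be read off from (4).

**Corollary 1.** *Assume the hypothesis of Theorem 1 or of Theorem 2. Let $C$ and $N$ be the matrices in the corresponding proof, and put $K=C^{-1}N$ and $\kappa=\|K\|_1$. Then, for $k\ge1$,*

$$|x^{(k)}-x^*|\le K\,|x^{(k)}-x^{(k-1)}|,\qquad 
\|x^{(k)}-x^*\|_1\le(1+\kappa)\Big(\frac{\kappa}{1+\kappa}\Big)^{k}\|x^{(0)}-x^*\|_1 .$$

*Proof.* Take $x=x^{(k-1)}$ and $y=x^{(k)}$ in (4). The left-hand side is then at least $|x^{(k)}-x^*|$, which gives the first bound. For the second, put $s_k=\sum_{j\ge k}\|x^{(j)}-x^*\|_1$ for $k\ge0$. Taking $x=x^{(k)}$ and $y=x^*$ in (4) gives

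$$s_{k+1}\le\kappa\|x^{(k)}-x^*\|_1=\kappa(s_k-s_{k+1}).$$

Thus $s_{k+1}\le\frac{\kappa}{1+\kappa}s_k$ and $s_0\le(1+\kappa)\|x^{(0)}-x^*\|_1$. The bound follows because $\|x^{(k)}-x^*\|_1\le s_k$. □

**Remark 1.** The proof of Theorem 1 also gives [5, Theorem 3.2]. That theorem treats $Ax-B|x|=b$ when all $a_{ii}>|b_{ii}|$ and $\langle A\rangle-|B|$ is an M-matrix. Write $B=B_1+B_2$, with $B_1$ lower triangular and $B_2$ strictly upper triangular. The sweep $z=Tx$ is defined, again row by row, by $Lz-B_1|z|=Fx+B_2|x|+b$. Subtraction gives

$$D|v|\le(|E|+|B_1|)|v|+(|F|+|B_2|)|u|,$$

which is (3) with $C=\langle A\rangle-|B|$ and $N=|F|+|B_2|$.

## 4 The preconditioned method

In this section $A$ is a Z-matrix with all $a_{ii}>1$, so that $E,F\ge0$. Following [3], put $P_\beta=D+\beta F$ and write $P_\beta A=\tilde L-\tilde F$, with $\tilde L$ lower triangular and $\tilde F$ strictly upper triangular. Expanding the product shows that

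$$\tilde L=DL-\beta\operatorname{tril}(FE), \tag{6}$$

where $\operatorname{tril}$ denotes the lower triangular part, diagonal included. Multiplying (1) by $P_\beta$ leads to the preconditioned iteration

$$\tilde Lx^{(k+1)}-D|x^{(k+1)}|=\tilde Fx^{(k)}+\beta F|x^{(k)}|+P_\beta b. \tag{7}$$

In [3, (21)] the term $\beta F|x^{(k)}|$ is printed with a minus sign. The plus sign is the one that follows from (1), and it is the one used in the convergence proof there.

We impose the condition

$$\beta>0,\qquad \beta\,(FE)_{ii}<a_{ii}(a_{ii}-1)\quad\text{for all }i, \tag{8}$$

which holds throughout the range of $\beta$ allowed in [3, Lemma 6]. By (6) and (8), $\tilde L$ is a lower triangular Z-matrix with diagonal entries $\tilde l_{ii}>a_{ii}$. Forward substitution therefore shows that $G=\tilde L^{-1}$ is nonnegative with positive diagonal. As in Section 3, it also shows that (7) defines a map $x^{(k+1)}=Tx^{(k)}$. Since $P_\beta$ is nonsingular, the fixed points of $T$ are the solutions of (1).

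The next theorem contains [3, Theorem 5]. That statement permits equality in (9) below, but the estimate in [3] then gives only the factor $1$. The last paragraph of our proof settles this case.

**Theorem 3.** *Let $A$ be a Z-matrix with all $a_{ii}>1$, and let $L-I$ be strictly row diagonally dominant. Then $\|\tilde L^{-1}D\|_\infty<1$ for all sufficiently small $|\beta|$. Moreover, suppose that $\beta$ satisfies (8) and that*

$$\|GD\|_\infty+\beta\|GF\|_\infty+\|G\tilde F\|_\infty\le1. \tag{9}$$

*Then, for every $b$, the AVE (1) has exactly one solution, and (7) converges to it from every $x^{(0)}$.*

*Proof.* The dominance assumption says that $L\mathbf 1>\mathbf 1$. Since $L^{-1}$ is nonnegative with positive diagonal, $L^{-1}\mathbf 1<\mathbf 1$, that is, $\|L^{-1}\|_\infty<1$. At $\beta=0$ we have $\tilde L^{-1}D=L^{-1}$, so the first assertion follows by continuity.

Now assume (8) and (9). For $u=x-y$ and $v=Tx-Ty$,

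$$v=GD\big(|Tx|-|Ty|\big)+\beta GF\big(|x|-|y|\big)+G\tilde Fu .$$

Put $N=\beta GF+|G\tilde F|$ and $H=GD+N$. Then (3) holds with $C=I-H$, and $\|H\|_\infty\le1$. It suffices to show that $I-H$ is nonsingular, for then

$$(I-H)^{-1}=\lim_{t\uparrow1}\sum_{j\ge0}t^jH^j\ge0$$

and Lemma 1 applies. Nonsingularity is clear if (9) is strict. It is also clear if $F=0$, since then $H=L^{-1}$.

Suppose, then, that $F\ne0$ and that $Hz=z$ with $\|z\|_\infty=1$. Let $i$ be the last index with $|z_i|=1$. We have

$$1\le(H|z|)_i\le(H\mathbf 1)_i\le\|GD\|_\infty+\beta\|GF\|_\infty+\|G\tilde F\|_\infty\le1,$$

so equality holds throughout. Equality in the second step forces $h_{ij}=0$ for $j>i$. As $h_{ij}\ge\beta g_{ii}f_{ij}\ge 0$, row $i$ of $F$ vanishes. By (6), row $i$ of $\tilde L$ is therefore $a_{ii}$ times row $i$ of $L$. Equality in the third step shows that $w=GF\mathbf 1$ satisfies $w_i=\max_jw_j=\|GF\|_\infty>0$. Since $L$ is a Z-matrix,

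$$0=(F\mathbf 1)_i=(\tilde Lw)_i=a_{ii}(Lw)_i\ge a_{ii}(L\mathbf 1)_i\,w_i>0,$$

a contradiction. □

## 5 Examples

**Example 1.** The bound (4) can be attained. Let $A$ be a Z-matrix that satisfies the hypothesis of Theorem 1, and take $b=0$ and $x^{(0)}\ge0$. Then $x^*=0$, and forward substitution shows that all iterates are nonnegative. Hence (2) becomes $(A-I)x^{(k+1)}=F(x^{(k)}-x^{(k+1)})$. Summation gives

$$\sum_{k\ge1}x^{(k)}=(A-I)^{-1}Fx^{(0)},$$

which is (4) with equality for $x=x^{(0)}$ and $y=0$.

**Example 2.** Neither of Theorems 1 and 2 contains the other. Let

$$A_1=\begin{pmatrix}2&-4\\0&2\end{pmatrix},\qquad A_2=\begin{pmatrix}20&0&-15\\16&20&-27\\0&16&20\end{pmatrix}.$$

The matrix $A_1-I$ is an M-matrix with positive diagonal, so Theorem 1 applies to $A_1$. Theorem 2 does not, since $\|L^{-1}F\|_\infty=2$.

For $A_2$ we have $\|L^{-1}\|_\infty=0.122$, and the only nonzero column of $L^{-1}F$ is $(3/4,\,3/4,\,-3/5)^T$. So Theorem 2 applies. On the other hand, $\langle A_2-I\rangle(0,5,4)^T=-(60,13,4)^T$, so $\langle A_2-I\rangle$ cannot have a nonnegative inverse.

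## 6 Conclusion

When $A-I$ is an $H_+$-matrix, the triangle inequality and one telescoping sum prove that the AVE is uniquely solvable and that the GGS iteration converges from every starting vector. The only matrix property used is the defining one, $\langle A-I\rangle^{-1}\ge0$. With other choices of $C$ and $N$, the same lemma gives the two remaining convergence theorems of [3] under the hypotheses stated in Theorems 2 and 3.
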